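# Rate-Optimal Rank Aggregation When Users Hide Their Top Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who rank a list of items often care most about concealing their favorites. Randomizing each pairwise comparison separately is a costly way to do this, because one favorite determines many comparisons. We study rank aggregation over $m$ items when user $l$ hides her top $K_l$ items at her own privacy level $\epsilon_l\le1$. We construct a multiscale randomized response mechanism that reports every comparison correctly with the same probability, and we prove that its advantage over guessing has optimal order. For a user hiding her top choice at a fixed privacy level, this advantage is of order $1/\log m$, compared with $1/m$ for classic randomized response. We then determine the minimax rates for all pairwise preference probabilities, for the Kemeny consensus, and for the scores of a random utility model. The first two results assume no ranking model. The bounds match up to constants over all noninteractive protocols and all such privacy demands. They show that hiding $\sqrt m$ items costs as much as hiding the whole list, and that the contributions of different users need not add.

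## 1 Introduction

Ballots, consumer surveys and preference annotation all ask people to put a list of items in order. An analyst wants to learn which items the population prefers. A respondent may be willing to help while keeping her favorite candidates or products secret.

Xu, Sun and Cheng (2024) studied this tension for independent pairwise comparisons. Each comparison passes through randomized response (RR; Warner, 1965) with a personal budget $\epsilon_l$. They showed that the accuracy attainable from these reports is governed by $\sum_l\tanh^2(\epsilon_l/2)$. In their Section S.1.1 they leave open the case of listwise rankings, where some users protect their top choice and others their top $K$. They ask for a definition of privacy, for mechanisms, and for the fundamental privacy-utility tradeoff.

We address these three questions. The main obstacle is that a ranking is not a collection of separate answers. Moving one item can reverse $m-1$ comparisons and shift every other position. The report must conceal such a move and still carry information about the order of every pair, including adjacent pairs.

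For $L$ users with demands $(K_l,\epsilon_l)$, our results are expressed through

$$
\rho_l=\frac{\epsilon_l^2}{K_l^2\wedge m},\qquad G_1=\sum_{l=1}^L\rho_l,\qquad G_2=\sum_{l=1}^L\rho_l^2,\qquad \Lambda=\frac{\log(2+mG_2/G_1)}{\sqrt{G_2+G_1/m}}. \tag{1}
$$

We make three contributions.

1. **An optimal randomized response for rankings.** We give a mechanism that hides the top $K$ items and orders each pair correctly with probability exactly $(1+\gamma)/2$, with $\gamma$ of the largest possible order. When $K<\sqrt m$, it uses two bits per item and can output a ranking.

2. **The model-free minimax rate.** The noninteractive minimax error for estimating all pairwise preference probabilities is of order $1\wedge\Lambda\sqrt{\log m}$. With a common $K$ and $\epsilon=1$, the number of users necessary and sufficient for a small error $\alpha$ is of order
$$\alpha^{-2}(K^2\wedge m)^2\log^2(2+m/K^2)\log m .$$
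For $K=1$ this is $\alpha^{-2}\log^3m$, whereas classic RR needs $\alpha^{-2}m^2\log m$.

3. **Consensus rankings and scores.** The minimax Kemeny regret is of order $1\wedge G_1^{-1/2}$, with no model. The same rate holds for estimating scores in the Plackett–Luce and Thurstone models. Sequential interaction improves neither rate.

### 1.1 Related Work

**Differential Privacy on Ranking Data.** For $K=1$ our definition is the ranking differential privacy of Xu, Sun and Cheng (2023). Their Mallows mechanism is guaranteed to retain a fraction of order $\epsilon/m$ of each pairwise margin. Chen et al. (2026) use the same neighboring relation to release a set of preferred items. For $K=m$ the definition is ordinary local privacy. In that case, with equal budgets, the order of our Kemeny rate appears in Alabi et al. (2022). Hillebrand et al. (2026) obtain the order $m/(\epsilon\sqrt L)$, up to logarithms, for noninteractive pairwise voting rules. Cai, Chakraborty and Wang (2025) treat a trusted curator. We know of no earlier minimax result between these two endpoints, or for users with different $K_l$.

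**Fundamental Privacy-Utility Tradeoff.** Duchi, Jordan and Wainwright (2018) developed locally private minimax theory, and our Lemma 2 is a variant of their vector mechanisms. Aliakbarpour et al. (2025) obtain rates governed by $\sum_l\epsilon_l^2$ for means and distributions. Amorino and Gloter (2023) find a fourth-order dependence on the budgets for covariances when coordinates are privatized separately. Our lower bounds allow arbitrary joint mechanisms.

We borrow several tools. Hard instances built from a dual witness come from Edmonds, Nikolov and Ullman (2020). The logarithm in our witness is that of triangular truncation (Kwapień and Pełczyński, 1970). Reducing correlation by conditioning on random coordinates is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). We also use the dyadic decomposition of Fernandez de la Vega (1983) and the interactive Assouad method, as in Acharya et al. (2023).

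### 1.2 Paper Organization

Section 2 describes the data. Section 3 defines privacy and constructs the mechanism. Section 4 gives the minimax rates. The supplementary material contains extensions and all proofs.

### 1.3 Notation

Write $[m]=\{1,\dots,m\}$ and $a\wedge b=\min\{a,b\}$. The symbols $\lesssim,\gtrsim,\asymp,c,C$ involve only universal constants unless stated otherwise. The Frobenius, operator and Schatten $p$-norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_{S_p}$. Densities on a discrete cube are relative to the uniform law. Throughout, $m\ge32$, $1\le K\le m$ and $0<\epsilon\le1$. For a single user we write $\rho=\epsilon^2/(K^2\wedge m)$.

## 2 Preliminaries on Listwise Rankings

A ranking is a permutation $\sigma$ of $[m]$, where $\sigma(i)$ is the position of item $i$ and position 1 is best. Its comparison matrix is $y_{ij}(\sigma)=I\{\sigma(i)<\sigma(j)\}$. The users' rankings are independent draws from an unknown law $P$, with *preference matrix* $p=\mathbb E\,y(\sigma)$.

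In a random utility model, items are sorted by decreasing $U_i=\theta_i+e_i$, where the $e_i$ are independent and identically distributed. Then
$$p_{ij}=F(\theta_i-\theta_j) \tag{2}$$
for a symmetric distribution function $F$. Gumbel noise gives the Plackett–Luce model, whose $F$ is the Bradley–Terry–Luce link. Gaussian noise gives the Thurstone model. Among our estimators, only that of Section 4.3 uses (2).

A *move* deletes one item from a ranking and reinserts it. The Ulam distance $d_U(\sigma,\sigma')$ is the least number of moves from $\sigma$ to $\sigma'$. Equivalently, it is the least number of items whose removal makes the two orders agree.

## 3 Differentially Private Listwise Rankings

### 3.1 Top-$K$ Privacy and the Cost of Classic RR

**Definition 1.** A mechanism $Q$ is $(K,\epsilon)$-private if $Q(E\mid\sigma)\le e^\epsilon Q(E\mid\sigma')$ for all events $E$ whenever $d_U(\sigma,\sigma')\le K$.

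**Lemma 1.** *Suppose an observer has a Plackett–Luce prior on $\sigma$. If $Q$ is $(K,\epsilon)$-private, then observing any event about the report changes the probability of each ordered top-$K$ list by a factor in $[e^{-\epsilon},e^\epsilon]$. Conversely, a mechanism with this property for every Plackett–Luce prior is $(K,2\epsilon)$-private.*

Thus the wish to hide the top $K$ items from such observers forces Definition 1, up to a factor of two in $\epsilon$.

In a protocol, user $l$ sends one $(K_l,\epsilon_l)$-private report, and the demands are public. A *noninteractive* protocol may choose the mechanisms using a shared random seed. A *sequential* protocol may also use earlier reports. Privacy must hold for every value of the seed and of those reports.

**Example 1.** Apply RR with budget $\epsilon_0$ to every comparison. Moving the top $K$ items to the bottom in reverse order flips $K(m-K)+\binom K2\asymp Km$ comparisons. Hence $(K,\epsilon)$-privacy requires $\epsilon_0\lesssim\epsilon/(Km)$. Each debiased comparison then has variance at least of order $K^2m^2/\epsilon^2$.

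### 3.2 Multiscale RR Mechanism

We split the comparison matrix according to the distance between positions. Let $q=1-1/m$. For a scale $x\in[1/m,1]$, put $k_x(d)=dx(1-x)^{d-1}$ for $d\ge1$ and $k_x(d)=0$ for $d\le0$. Define
$$V^x_{ij}(\sigma)=q^{-d}k_x(d),\qquad d=\sigma(j)-\sigma(i).$$
Since $q^{-m}\le4$, $k_x\le1$ and $\sum_dk_x(d)=1/x$, we have
$$\int_{1/m}^1V^x(\sigma)\,\frac{dx}x=y(\sigma),\qquad \|V^x(\sigma)\|_F^2\le\frac{16m}x. \tag{3}$$
Each user will report on one random scale. Users with large $K$ use the following channel.

**Lemma 2.** *Let $V(\sigma)\in\mathbb R^D$ have norm at most one, with a multiset of entries that does not depend on $\sigma$. Draw $Z\in\{\pm1\}^D$ with density*
$$1+\tanh(\epsilon/2)\sin\Big(\sum_ez_e\arctan V_e(\sigma)\Big).$$
*This is $(m,\epsilon)$-private, and $\mathbb EZ=aV(\sigma)$ for a known $a\asymp\epsilon$ that does not depend on $\sigma$.*

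Users with small $K$ write a random word along their list, with one letter $(u_r,v_r)\in\{\pm1\}^2$ at each position $r$. Call a random word *$\eta$-stable* if deleting a letter and inserting any letter anywhere changes the probability of a word by a factor of at most $e^\eta$. Given $\eta\in(0,1]$, we use two constructions.

**Coarse scales, $x<\eta^2$.** Run a Markov chain $(a_r,b_r)$ on $\{\pm1\}^2$ from the uniform law. At each step it stays put with probability $1-x$. Otherwise it jumps from $(a,b)$ to $(a',b')$ with probability $(1+ab'/2)/4$. Given the chain, draw independent bits with $\mathbb Eu_r=ta_r$ and $\mathbb Ev_r=tb_r$, where $t=\tanh(\eta/68)$. Set $A_0=t^2/2$.

**Fine scales, $x\ge\eta^2$.** Let
$$\omega=\arcsin\sqrt x,\qquad\lambda=1-\cos\omega,\qquad\chi=\frac1{1+\cos\omega},\qquad\beta=\frac{\eta}{54\sqrt x}.$$
Cut each gap between consecutive positions independently with probability $\lambda$, giving blocks $B_1,\dots,B_J$. Define
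$$\varphi_k=\sin\Big(\omega\sum_{r\in B_k}u_r\Big),\qquad\psi_k=\sin\Big(\omega\sum_{r\in B_k}v_r\Big),$$
except that $\varphi_1$ and $\psi_J$ are multiplied by $\chi$. For each $k<J$, draw a uniform sign $\zeta_k$. Then independently draw $u$ on $B_k$ with density $1+\zeta_k\sqrt\beta\,\varphi_k$, and $v$ on $B_{k+1}$ with density $1+\zeta_k\sqrt\beta\,\psi_{k+1}$. The remaining bits are uniform. Set $A_0=\beta\lambda\chi^2$.

Let $H$ denote the chain in the first construction, and the cuts and signs in the second. Call a random sign vector *flat* if its coordinates split into independent groups, each with density at most 2.

**Lemma 3.** *In both constructions $A_0\asymp\eta^2+\eta\sqrt x$, and the following hold.*

*(a) The word is $\eta$-stable.*

*(b) $\mathbb E[u_rv_{r'}]=A_0k_x(r'-r)$ for all $r,r'$.*

*(c) Given $H$, the vectors $u$ and $v$ are independent and flat. The means $\mu_r=\mathbb E[u_r\mid H]$ satisfy $\mu_r^2\lesssim A_0$ and $|\mathbb E\mu_r\mu_{r'}|\lesssim A_0(1-x/2)^{|r-r'|}$. The same holds for $v$.*

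The *report at scale $x$* is a matrix $Z\in\{\pm1\}^{m\times m}$, formed as follows.

- If $K^2<m$, draw the word with $\eta=\epsilon/(5K)$. For item $i$ at position $r$, multiply $u_r$ and $v_r$ by independent signs with means $q^r$ and $q^{m-r}$. Release the resulting bits $\tilde u_i,\tilde v_i$, and set $Z=\tilde u\tilde v^T$.
- If $K^2\ge m$, apply Lemma 2 to $\sqrt{x/(16m)}\,V^x(\sigma)$.

**Lemma 4.** *The report at scale $x$ is $(K,\epsilon)$-private. It satisfies $\mathbb E[Z\mid\sigma]=A(x)V^x(\sigma)$ for a known $A(x)\in(0,1]$ with $A(x)^2\asymp\rho^2+\rho x$.*

Randomizing the scale gives the listwise counterpart of RR. Let $\gamma^\star$ be the largest $\gamma$ for which some $(K,\epsilon)$-private mechanism declares a winner of every pair and, for every $\sigma$, gets each pair right with probability exactly $(1+\gamma)/2$.

**Theorem 1.** *For all $m,K,\epsilon$,*
$$\gamma^\star\asymp\frac{\sqrt{\rho^2+\rho/m}}{\log(2+m\rho)}.$$
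*If $K^2<m$, this order is attained by a mechanism that outputs a ranking.*

The mechanism multiplies every population margin $p_{ij}-1/2$ by the same number. The usual RR debiasing therefore applies unchanged, and the population of synthetic rankings has the same majority relation and Kemeny rankings as the true population. For $K=\epsilon=1$, the theorem gives $\gamma^\star\asymp1/\log m$.

## 4 Differentially Private Rank Aggregation

### 4.1 Preference Matrix Estimation

Let $A_l(x)$ be the amplitude of user $l$ in Lemma 4, and define
$$S(x)=\sum_lA_l(x)^2,\qquad\Lambda_0=\int_{1/m}^1\frac{dx}{x\sqrt{S(x)}}.$$
Each user independently draws $x_l$ with density $1/(\Lambda_0x\sqrt{S(x)})$. She sends $x_l$ and her report $Z^{(l)}$ at that scale. The estimator is
$$\widehat p=\Lambda_0\sum_{l=1}^L\frac{A_l(x_l)}{\sqrt{S(x_l)}}\,Z^{(l)}. \tag{4}$$

**Theorem 2.** *For every $P$, the estimator $\widehat p$ is unbiased and*
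$$\mathbb P(|\widehat p_{ij}-p_{ij}|\ge s)\le2e^{-cs^2/\Lambda^2}\qquad\text{for all }i,j\text{ and }s>0.$$
*Consequently, after clipping to $[0,1]$, we have $\mathbb E\max_{i\ne j}|\widehat p_{ij}-p_{ij}|\lesssim1\wedge\Lambda\sqrt{\log m}$.*

In particular, every majority with margin above $C\Lambda\sqrt{\log m}$ is recovered with high probability, without knowledge of any link function. The next theorem shows that no other noninteractive protocol has a better rate.

**Theorem 3.** *For any demands $(K_l,\epsilon_l)$, every noninteractive protocol and every estimator satisfy*
$$\sup_P\ \mathbb E\max_{i\ne j}|\widehat p_{ij}-p_{ij}|\gtrsim1\wedge\Lambda\sqrt{\log m}.$$
*If $\Lambda\sqrt{\log m}\le m^{-3}$, the bound also holds for all sequential protocols.*

The rate depends on two sums over users, and it cannot be reduced to one.

**Example 2.** Let all budgets equal 1, and let $n\ge\log m$. A group of about $n\log^2m$ users with $K=1$ has $\Lambda\asymp n^{-1/2}$. So does a group of $nm^2$ users with $K=m$. Doubling either group gains a factor $\sqrt2$, but their union has
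$$\Lambda\asymp\frac{\log\log m}{\log m}\,n^{-1/2}.$$
Hence the risk is not, even up to constants, a decreasing function of a sum of individual contributions. The first group is efficient for items far apart in a list, and the second for items close together.

### 4.2 Consensus Ranking Recovery

The expected normalized Kendall distance from a ranking $\pi$ to a random user is
$$\mathcal K(\pi)=1-\binom m2^{-1}\langle y(\pi),p\rangle .$$
Its minimizers are the Kemeny rankings.

**Theorem 4.** *For any demands $(K_l,\epsilon_l)$,*
$$\inf\ \sup_P\ \mathbb E\Big[\mathcal K(\widehat\pi)-\min_\pi\mathcal K(\pi)\Big]\asymp1\wedge G_1^{-1/2}.$$
*Here the infimum is over estimators and over either noninteractive or sequential protocols.*

For a common $K\le\sqrt m$ and a common $\epsilon$, the rate is $1\wedge K/(\epsilon\sqrt L)$, whatever the number of items. Beyond $K=\sqrt m$, further protection costs only a constant factor. The upper bound uses the reports of Section 3.2, with more weight on coarse scales.

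### 4.3 Parameter Estimation

Fix $\kappa>0$, and let $\Theta=\{\theta:\mathbf 1^T\theta=0,\ \max_{i,j}|\theta_i-\theta_j|\le\kappa\}$.

**Assumption 1.** Equation (2) holds for some $\theta^\star\in\Theta$. The link $F$ is known and symmetric, with density at least $f_0>0$ on $[-\kappa,\kappa]$.

**Assumption 2.** Rankings follow a random utility model whose noise density $\phi$ satisfies $\chi^2(\phi(\cdot-\delta)\,\|\,\phi)\le C_\phi\delta^2$ for $|\delta|\le\delta_0$.

The Plackett–Luce and Thurstone models satisfy both assumptions. Assumption 1 alone allows arbitrary dependence among a user's comparisons.

**Theorem 5.** *Under Assumption 1, a noninteractive protocol and a convex estimator, replaced by zero when a bound exceeds one, attain*
$$\mathbb E\,m^{-1/2}\|\widehat\theta-\theta^\star\|_2\lesssim1\wedge\sqrt{\frac1{G_1}},\qquad\mathbb E\|\widehat\theta-\theta^\star\|_\infty\lesssim1\wedge\sqrt{\frac{\log m}{G_1}}.$$
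*Under Assumption 2, both rates are minimax lower bounds over $\Theta$ for all sequential protocols. Constants may depend on $\kappa,f_0,C_\phi,\delta_0$.*

Substituting the budget of Example 1 into the rate of Xu, Sun and Cheng (2024) gives $K\sqrt m/(\epsilon\sqrt L)$, up to a logarithm. Theorem 5 improves this by a factor of $\max\{\sqrt m,K\}$.

# Supplementary Materials

## S.1 Summary and Extensions

**Multiway preferences.** Run the single-user version of (4) independently $k-1$ times, each with budget $\epsilon/(k-1)$. The product of the estimates for $(i_1,i_2),\dots,(i_{k-1},i_k)$, one from each run, is unbiased for $I\{\sigma(i_1)<\dots<\sigma(i_k)\}$. For fixed $k,K,\epsilon$, this product is bounded by $O(\log^{k-1}m)$. By Hoeffding's inequality, $O(\alpha^{-2}\log^{2k-1}m)$ users suffice to estimate all $k$-item order probabilities within $\alpha$.

**Limitations.** The results are theoretical, and the constants in our mechanism are large. We do not treat budgets above one or protocols that revisit users. The estimator of Theorem 4 solves a Kemeny problem, which is NP-hard in general. We leave open whether interaction helps in Theorem 3 at constant accuracy.

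## S.2 Proof

### S.2.1 Notation and Auxiliary Lemmas

A utility vector $U\in\mathbb R^m$ induces a ranking by decreasing value, with ties broken by index. Changing one utility causes at most one move.

For $N\ge1$, let $h_N=\sum_{k\le N}1/k$, and define on $[0,1]^2$
$$T(s,s')=2\sum_{k=1}^N\sin\big(2\pi k(s-s')\big).$$
This kernel is antisymmetric and has zero marginals. It has operator norm 1 on $L^2[0,1]$, with $\|T\|_2^2=2N$ and $|T|\le2N$. Moreover,
$$\iint T(s,s')\operatorname{sign}(s-s')\,ds\,ds'=\frac{2h_N}\pi\le\|T\|_1\le4h_N. \tag{S1}$$
The identity follows from $\int_0^1(1-s)\sin(2\pi ks)\,ds=1/(2\pi k)$. The upper bound follows by integrating $|T|\le\min\{2N,1/\operatorname{dist}(s-s',\mathbb Z)\}$.

A random vector or matrix $Y$ is *$\nu$-sub-Gaussian* if $\mathbb Ee^{\langle a,Y-\mathbb EY\rangle}\le e^{\nu\|a\|_2^2/2}$ for all $a$. A flat vector is $C$-sub-Gaussian. Indeed, within a group its linear forms have at most twice the tails of a Rademacher sum, and the groups are independent. Multiplying coordinates by independent signs preserves flatness.

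**Lemma S1.** *Let $U_1,\dots,U_m$ be independent, possibly degenerate, and let $Z$ be a $(K,\epsilon)$-private report of their ranking. Let $f_i$ be the posterior density of $U_i$ given $Z$, relative to its prior. Almost surely, $e^{-1}\le f_i\le e$ and $\sum_i\|f_i-1\|_2^2\le12m\rho$, with norms taken under the priors.*

**Lemma S2.** *Let $\mathcal I\subseteq[m]$ have $n\ge m/2$ elements. Suppose $(U_i)_{i\in\mathcal I}$ are independent, uniform on $[0,1]$, and independent of the other utilities. For any $(K,\epsilon)$-private report $Z$,*
$$\frac1{n(n-1)}\sum_{i\ne j\in\mathcal I}\mathbb E\Big[\mathbb E\big(T(U_i,U_j)\mid Z\big)^2\Big]\lesssim\rho^2+\frac{N\rho}m.$$

**Lemma S3.** *Let $P_\xi$, $\xi\in\{\pm1\}^D$, be ranking laws with $D\ge16$, and let $\xi^e$ be $\xi$ with coordinate $e$ flipped. Suppose that*
$$D^{-1}\sum_e\mathrm{KL}(QP_\xi\,\|\,QP_{\xi^e})\le I_l$$
*for all $\xi$, all $l$ and all $(K_l,\epsilon_l)$-private $Q$. For any sequential protocol and any decoder $\widehat\xi$:*

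*(a) If $\sum_lI_l\le1/2$, then $D^{-1}\sum_e\mathbb P(\widehat\xi_e\ne\xi_e)\ge1/4$ for uniform $\xi$.*

*(b) If $\sum_lI_l<\frac14\log D$, then $\max_\xi\mathbb P_\xi(\widehat\xi\ne\xi)\ge1/2$.*

**Lemma S4.** *Put $\|E\|_R=\max_\pi|\langle E,y(\pi)\rangle|$. Then $\|E\|_R\lesssim m\|E\|_{S_4}\le m\|E\|_F$. If $E$ is centered and $\nu$-sub-Gaussian, then $\mathbb E\|E\|_R\lesssim m^{3/2}\sqrt\nu$.*

### S.2.2 Proof of All Theorems

**Proof of Theorem 1.** We use Theorems 2 and 3, whose proofs do not rely on this one. Write $\Gamma$ for the claimed order. For $L$ identical users, $\Lambda=1/(\Gamma\sqrt L)$.

Take $L=1$ in (4). Then $\mathbb E[Z\mid\sigma]=y(\sigma)/\Lambda_0$, and $\Lambda_0\lesssim1/\Gamma$ by (S2) below. Declare that $i$ beats $j$ with probability $1/2+(Z_{ij}-Z_{ji})/8$. This gives $\gamma=1/(4\Lambda_0)\gtrsim\Gamma$.

If $K^2<m$, place item $i$ at the corner $(\tilde u_i,\tilde v_i)$ of a square. List the corners counterclockwise from a uniformly chosen one, and order items at the same corner randomly. The difference $Z_{ij}-Z_{ji}$ equals $2$ if $j$ is a quarter turn after $i$, equals $-2$ if it is a quarter turn before, and is zero otherwise. In these cases $i$ precedes $j$ with probability $3/4$, $1/4$ and $1/2$. So this ranking has the required marginals.

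Conversely, let $L$ users apply any mechanism with advantage $\gamma$. By Hoeffding's inequality, the debiased averages have expected maximal error $O(\gamma^{-1}\sqrt{\log m/L})$. Theorem 3 with large $L$ gives $\gamma\lesssim\Gamma$. ∎

**Proof of Theorem 2.** By Lemma 4 and (3),
$$\mathbb E\widehat p=\sum_l\int_{1/m}^1\frac{A_l(x)^2}{S(x)}\,\mathbb EV^x(\sigma)\,\frac{dx}x=p.$$
We have $S(x)\asymp G_2+G_1x$. Splitting the integral for $\Lambda_0$ at $1/m+G_2/G_1$ gives
$$\Lambda_0\lesssim\frac{\log(1+mG_2/G_1)+2}{\sqrt{G_2+G_1/m}}\lesssim\Lambda. \tag{S2}$$
The square of each entry of the $l$th summand in (4) is at most
$$C\Lambda_0^2\sup_x\frac{\rho_l^2+\rho_lx}{G_2+G_1x}\le C\Lambda_0^2\Big(\frac{\rho_l^2}{G_2}+\frac{\rho_l}{G_1}\Big).$$
These bounds sum to $2C\Lambda_0^2$. Hoeffding's inequality and a union bound finish the proof. ∎

**Proof of Theorem 3.** Take $N=\lceil mG_2/G_1\rceil\le m$ and $W=G_2+NG_1/m$. Then $W\asymp G_2+G_1/m$ and $h_N/\sqrt W\gtrsim\Lambda$.

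*Step 1: Noninteractive protocols.* Choose a uniformly random collection $\mathcal M$ of $n_0=\lfloor m/4\rfloor$ disjoint ordered pairs. Under $P_{\mathcal M,0}$, the utilities of each pair have density $|T|/\|T\|_1$ and the other utilities are uniform, all independently. For $e\in\mathcal M$ and $\alpha\in(0,1]$, obtain $P_{\mathcal M,e}$ by changing the density of pair $e$ to $(|T|+\alpha T)/\|T\|_1$. By (S1), pair $e$ has $p_e-1/2\ge\alpha/(4\pi)$, while the other pairs of $\mathcal M$ have margin zero. An estimate with maximal error below $\alpha/(8\pi)$ therefore identifies $e$, given $\mathcal M$.

Fix the seed and a user with mechanism $Q$. Let $\nu$ be the law of her report when the pair $e=(i,j)$ is instead independent and uniform. Write $\mathbb E'$ for expectation in that model. Then
$$d(QP_{\mathcal M,e}-QP_{\mathcal M,0})=\frac\alpha{\|T\|_1}\,\mathbb E'[T(U_i,U_j)\mid Z]\,d\nu.$$
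The density $|T|/\|T\|_1$ has uniform marginals, so resampling $U_j$ turns $P_{\mathcal M,0}$ into that model. This is one move, and hence $QP_{\mathcal M,0}\ge e^{-1}\nu$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(QP_{\mathcal M,e}\,\|\,QP_{\mathcal M,0})\lesssim\frac{\alpha^2}{h_N^2}\,\mathbb E'\Big[\mathbb E'\big(T(U_i,U_j)\mid Z\big)^2\Big].$$

Let $e$ be uniform in $\mathcal M$. Given $\mathcal M\setminus\{e\}$, it is a uniform pair among at least $m/2$ remaining items, so Lemma S2 applies. Summing over users, the mutual information between $e$ and the reports, given $\mathcal M$ and the seed, is $O(\alpha^2W/h_N^2)$. Choose
$$\alpha=1\wedge ch_N\sqrt{\log m/W},$$
so that this information is at most $\frac14\log n_0$. Fano's inequality gives error probability at least $1/4$. The risk is thus at least $\alpha/(32\pi)$.

*Step 2: Sequential protocols.* Let $\delta=c\sqrt{\log m/W}$. For small $c$, the additional hypothesis gives $\delta\le1/(2Nm^2)$. Define $P_\xi$ by the utility density
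$$1+\delta\sum_{i<j}\xi_{ij}T(U_i,U_j)\ \ge\ \tfrac12 .$$
The zero marginals of $T$ and (S1) give $p_{ij}-1/2=\delta\xi_{ij}h_N/\pi$.

Relative to its law under uniform utilities, a report has density $1+\delta\sum_{i<j}\xi_{ij}\mathbb E[T(U_i,U_j)\mid Z]\ge1/2$. Flipping $\xi_{ij}$ therefore gives KL divergence at most $8\delta^2\,\mathbb E[\mathbb E(T(U_i,U_j)\mid Z)^2]$. By Lemma S2, Lemma S3(b) applies with $\sum_lI_l\lesssim\delta^2W$. Decoding by the signs of $\widehat p_{ij}-1/2$ shows that the risk is at least $\delta h_N/(2\pi)$. ∎

**Proof of Theorem 4.** The lower bound is proved together with that of Theorem 5 below. For the upper bound, assume $G_1\ge4$, since the regret is at most one.

*Step 1: The estimator.* Put $x^*=1\wedge(\sqrt{G_1}/m)$. User $l$ reports at a scale $x_l$ with density $h(x)\propto x^{-1}(mx)^{-1/4}$ on $[1/m,x^*]$. The normalizing constant is of order one. Write $A_l=A_l(x_l)$ and $s_l=mx_l\in[1,\sqrt{G_1}]$, and set
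$$w_l=\frac{\rho_l}{G_1x_lh(x_l)A_l},\qquad\tilde p=\sum_lw_lZ^{(l)}.$$
Let $\widehat\pi$ maximize $\langle y(\pi),\tilde p\rangle$. Its regret is at most $2\|\tilde p-p\|_R/\binom m2$. It suffices to show that $\mathbb E\|\tilde p-p\|_R\lesssim m^2/\sqrt{G_1}$.

We have $\mathbb E\tilde p=\int_{1/m}^{x^*}\mathbb EV^x\,dx/x$. If $x^*<1$, the omitted part of (3) has entries at most $4(1-x^*)^d$, and these sum to at most $4m^2/\sqrt{G_1}$. This bounds the bias. For the fluctuations, $A_l^2\asymp\rho_l^2+\rho_lx_l$ gives
$$w_l^2\lesssim\frac1{G_1},\qquad w_l^2\lesssim\frac{m\rho_l}{G_1^2},\qquad w_l^2A_l\lesssim\frac{\rho_l\sqrt{s_l}}{G_1^2}. \tag{S3}$$

*Step 2: Users with $K_l^2\ge m$.* Given the scales and rankings, their reports are flat. Their weighted sum is $O(m/G_1)$-sub-Gaussian by (S3). Its deviation from its conditional mean contributes $O(m^2/\sqrt{G_1})$ by Lemma S4.

The conditional means $w_lA_lV^{x_l}$ are independent. By (3) and (S3), their squared Frobenius norms sum to $O(m^2/G_1)$. Their centered sum contributes the same order.

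*Step 3: Users with $K_l^2<m$.* Let $\mu_l,\mu_l'$ be the means of $\tilde u_l,\tilde v_l$ given the ranking, the scale and $H_l$. Put $\xi_l=\tilde u_l-\mu_l$ and $\xi_l'=\tilde v_l-\mu_l'$. Then
$$\sum_lw_lZ^{(l)}=\underbrace{\sum_lw_l\mu_l\mu_l'^T}_{E_1}+\underbrace{\sum_lw_l\xi_l\mu_l'^T}_{E_2}+\underbrace{\sum_lw_l\tilde u_l\xi_l'^T}_{E_3}.$$
Let $M=\sum_lw_l^2\mu_l\mu_l^T$, and define $M'$ likewise. Lemma 3(c) gives $\|\mu_l\|_2^2\lesssim mA_l$ and $\|\mathbb E[\mu_l\mu_l^T\mid x_l]\|_F\lesssim mA_l/\sqrt{s_l}$. By independence and (S3),
$$\mathbb E\|M\|_F^2\le\|\mathbb EM\|_F^2+\sum_l\mathbb E\,w_l^4\|\mu_l\|_2^4\lesssim\frac{m^2}{G_1^2}+\frac{m^2G_2\sqrt{G_1}}{G_1^4}\lesssim\frac{m^2}{G_1^2}. \tag{S4}$$
The same bound holds for $M'$.

For $E_1$, symmetrize with independent signs and expand the fourth power of the $S_4$ norm. Since $\|\mu_l\|_2^2,\|\mu_l'\|_2^2\le m$, each of the three pairings contributes at most $m^2(\|M\|_F^2+\|M'\|_F^2)$. Thus $\mathbb E\|E_1-\mathbb EE_1\|_{S_4}\lesssim m/\sqrt{G_1}$.

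Now condition on all rankings, scales and $H_l$. The matrix $E_2$ is centered and $C\|M'\|_{op}$-sub-Gaussian. Conditioning also on the $\tilde u_l$, the matrix $E_3$ is centered and sub-Gaussian with parameter
$$C\Big\|\sum_lw_l^2\tilde u_l\tilde u_l^T\Big\|_{op}\lesssim\|M\|_{op}+\Big\|\sum_lw_l^2\xi_l\xi_l^T\Big\|_{op}.$$
Under the first conditioning, the $\xi_l$ are independent, centered and $C$-sub-Gaussian. Bernstein's inequality on a $1/4$-net of the sphere, of size at most $9^m$, bounds the mean of the last norm by
$$C\Big(\sum_lw_l^2+m\max_lw_l^2\Big)\lesssim m/G_1.$$
By (S4), both sub-Gaussian parameters have mean $O(m/G_1)$. Lemma S4 now bounds the contribution of each of the three terms by $Cm^2/\sqrt{G_1}$. ∎

**Proof of Theorem 5.** *Step 1: Upper bounds.* Let $b_i(\sigma)=(m+1-2\sigma(i))/(m-1)\in[-1,1]$. One move changes $b$ by at most 4 in $\ell_1$.

If $K_l^2<m$, report independent signs with means $t_lb_i$, where $t_l=\epsilon_l/(8K_l)$. This is private because $\log(1\pm t_lb_i)$ is $2t_l$-Lipschitz in $b_i$. Otherwise apply Lemma 2 to $b/\sqrt m$. In both cases the report $Z^{(l)}\in\{\pm1\}^m$ has mean $t_lb$, with $t_l^2\asymp\rho_l$. Each coordinate of $\widehat b=\sum_lt_lZ^{(l)}/\sum_lt_l^2$ is therefore $O(1/G_1)$-sub-Gaussian.

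Extend $F$ linearly with slope $f_0$ outside $[-\kappa,\kappa]$, and set
$$g_i(\theta)=\frac1{m-1}\sum_{j\ne i}\big(2F(\theta_i-\theta_j)-1\big).$$
Then $\mathbb E\widehat b=g(\theta^\star)$. The map $g$ is the gradient of a strongly convex function on $\mathbf 1^\perp$. Hence there is a unique $\widehat\theta\perp\mathbf 1$ for which $g(\widehat\theta)$ equals the projection of $\widehat b$ onto $\mathbf 1^\perp$.

With $\Delta=\widehat\theta-\theta^\star$, we have
$$g_i(\widehat\theta)-g_i(\theta^\star)=\sum_{j\ne i}c_{ij}(\Delta_i-\Delta_j),\qquad c_{ij}=c_{ji}\ge\frac{2f_0}{m-1}.$$
Taking the inner product with $\Delta$ gives $2f_0\|\Delta\|_2\le\|\widehat b-\mathbb E\widehat b\|_2$. Evaluating at the largest and smallest coordinates of $\Delta$ gives $f_0\|\Delta\|_\infty\le\|\widehat b-\mathbb E\widehat b\|_\infty$. Both upper bounds follow, since the zero estimator has error at most $\kappa$.

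*Step 2: Lower bounds.* Let $D=\lfloor m/2\rfloor$ and $\delta\le(\kappa\wedge\delta_0)/2$. Set $\theta_i=\delta\xi_i$ for $i\le D$ and $\theta_i=0$ otherwise. Centering this vector puts it in $\Theta$ and leaves the ranking law $P_\xi$ unchanged.

Flipping $\xi_i$ multiplies the density of $U_i$ by a function $r_i$ with $\|r_i-1\|_2^2\lesssim\delta^2$. With $f_i$ as in Lemma S1,
$$\frac{dQP_{\xi^i}}{dQP_\xi}=\langle r_i,f_i\rangle=1+\langle r_i-1,f_i-1\rangle\ge e^{-1}.$$
Thus $\mathrm{KL}(QP_\xi\,\|\,QP_{\xi^i})\lesssim\delta^2\,\mathbb E\|f_i-1\|_2^2$, and Lemma S3 applies with $I_l\lesssim\delta^2\rho_l$.

Decode $\xi_i$ by the sign of $\widehat\theta_i-\widehat\theta_{i+D}$. An error forces $|\Delta_i|+|\Delta_{i+D}|\ge\delta$. Lemma S3(a) with $\delta=c(1\wedge G_1^{-1/2})$ gives the $\ell_2$ bound. Lemma S3(b) with $\delta=c(1\wedge\sqrt{\log m/G_1})$ gives the $\ell_\infty$ bound.

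*Step 3: The lower bound of Theorem 4.* Use the same family with Gumbel noise and $\delta=c(1\wedge G_1^{-1/2})$. Its majority relation is transitive. The regret of $\widehat\pi$ is therefore $\binom m2^{-1}\sum|2p_{ij}-1|$, summed over pairs ordered against the majority. For each $j>D$, decode $\xi_i$ by whether $\widehat\pi$ places $i$ above $j$. By Lemma S3(a), at least $D(m-D)/4$ of these pairs are misordered on average. Each has $|2p_{ij}-1|=\tanh(\delta/2)$, so the regret is at least $c\delta$. ∎

### S.2.3 Proof of All Lemmas

**Proof of Lemma 1.** For an ordered list $a$ of $K$ items, let $\sigma^a$ be $\sigma$ with these items moved to the front in that order. Under a Plackett–Luce law, the order of the other items given the top list $a$ has its unconditional distribution. The ratio of the posterior to the prior probability of $a$, given $Z\in E$, is therefore
$$\mathbb E\,Q(E\mid\sigma^a)\big/\mathbb E\,Q(E\mid\sigma).$$
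Since $d_U(\sigma,\sigma^a)\le K$, the first claim follows.

For the converse, take $\theta_i=-n\sigma(i)$ and let $n\to\infty$. This shows that $Q(E\mid\sigma^a)$ and $Q(E\mid\sigma)$ are within a factor $e^\epsilon$. If $d_U(\sigma,\sigma')\le K$, then $\sigma^a=\sigma'^a$ for some $a$. ∎

**Proof of Lemma 2.** The sine term is odd in $z$, so the density integrates to one. Any two densities have ratio at most $(1+\tanh(\epsilon/2))/(1-\tanh(\epsilon/2))=e^\epsilon$. For uniform signs,
$$\mathbb E\Big[z_e\sin\sum_{e'}\omega_{e'}z_{e'}\Big]=\sin\omega_e\prod_{e'\ne e}\cos\omega_{e'}. \tag{S5}$$
Hence $a=\tanh(\epsilon/2)\prod_e(1+V_e^2)^{-1/2}$. The product lies in $[e^{-1/2},1]$ and does not depend on $\sigma$. ∎

**Proof of Lemma 3.** The order of $A_0$ follows from its definition, using $\lambda=\chi x$ and $\chi\in[1/2,1]$ at fine scales.

*Step 1: Moments at coarse scales.* Regard the coordinates $a,b$ as vectors indexed by the four states, and let $\Pi=\mathbf 1\mathbf 1^T/4$. The transition matrix is $M=(1-x)I+x(\Pi+ab^T/8)$. Since $\mathbf 1,a,b$ are orthogonal,
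$$M^d=\Pi+(1-x)^d(I-\Pi)+k_x(d)\,ab^T/8.$$
For $d\ge0$, this gives $\mathbb Ea_rb_{r+d}=k_x(d)/2$ and $\mathbb Eb_ra_{r+d}=0$. It also gives $\mathbb Ea_ra_{r+d}=\mathbb Eb_rb_{r+d}=(1-x)^d$. Parts (b) and (c) follow.

*Step 2: Stability at coarse scales.* Put $\tau=\eta/17$. For a letter $z=(u,v)$, let $D_z$ be diagonal with entries $(1+tua)(1+tvb)/(1-t)^2\in[1,e^\tau]$. Because $M$ is doubly stochastic, the probability of a word $z_1\cdots z_m$ is a constant times
$$\mathbf 1^T(MD_{z_1})\cdots(MD_{z_m})\mathbf 1. \tag{S6}$$

Call the ratio of the largest to the smallest entry of a positive vector its *spread*, and let $R=1+8(e^\tau-1)/x$. If $g$ has spread at most $R$, then $D_zg$ has spread $R'\le e^\tau R$. All entries of $M$ are at least $x/8$, so $MD_zg$ has spread at most
$$\frac{R'}{1+x(R'-1)/8}\le\frac{e^\tau R}{1+x(e^\tau R-1)/8}\le R.$$
By induction, every suffix vector $g$ in (S6) has spread at most $R$.

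For such a vector, entrywise, $(1-x+x/R)g\le Mg\le(1-x+xR)g$. Here $1-x+xR=1+8(e^\tau-1)\le e^{8\tau}$, and $1-x+x/R\ge e^{-8\tau}$ by convexity. Hence
$$e^{-8\tau}g\le MD_zg\le e^{9\tau}g.$$
Inserting a letter thus multiplies (S6) by a factor in $[e^{-8\tau},e^{9\tau}]$. Two words with a common deletion have probability ratio at most $e^{17\tau}=e^\eta$.

*Step 3: Moments at fine scales.* Given the cuts, the word has density
$$\prod_{k<J}(1+\beta\varphi_k\psi_{k+1}). \tag{S7}$$
Distinct factors involve distinct bits, and every bit has mean zero. So $u_rv_{r'}$ has conditional mean zero unless $r\in B_k$ and $r'\in B_{k+1}$ for some $k$. With $d=r'-r\ge1$ and $\varrho=\cos\omega$, this event has probability $d\lambda\varrho^{d-1}$. On it, (S5) gives the conditional mean
$$\beta x\,\varrho^{d-1}\cdot\varrho^{n_-}\chi^{I\{k=1\}}\cdot\varrho^{n_+}\chi^{I\{k+1=J\}}.$$
Here $n_-$ counts positions of $B_k$ before $r$, and $n_+$ counts positions of $B_{k+1}$ after $r'$.

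The last two factors depend only on the gaps before $r$ and after $r'$, respectively. The mean $m_r$ of the first satisfies $m_1=\chi$ and $m_r=\lambda+\varrho^2m_{r-1}$. Since $\lambda+\varrho^2\chi=\chi$, we get $m_r=\chi$ for all $r$. The second factor is symmetric. As $\varrho^2=1-x$, this proves (b).

For (c), independence and flatness hold by construction, and (S5) gives $\mu_r^2\le\beta x\le8A_0$. Given the cuts, the means in different blocks are uncorrelated. Two positions at distance $d$ share a block with probability $\varrho^d\le(1-x/2)^d$.

*Step 4: Stability at fine scales.* Delete one letter, and choose a gap adjacent to it. Identify the other $m-2$ gaps with those of the shorter word, and condition on their cuts.

If the chosen gap is uncut, the letter joins an existing block. At most two factors of (S7) change, each by at most $\beta\omega$. Since $\beta\le1/54$, the logarithm of (S7) changes by at most $4\beta\omega$. Cutting the chosen gap then replaces at most two factors by at most three. This changes the logarithm by at most a further $10\beta$, and it happens with probability $\lambda$.

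After averaging, the log densities of the two words differ by at most
$$4\beta\omega+20\beta\lambda\le27\beta\sqrt x=\eta/2,$$
where we used $\omega\le\frac\pi2\sqrt x$ and $\lambda\le\sqrt x$. Applying this to a deletion and an insertion proves (a). ∎

**Proof of Lemma 4.** If $K^2\ge m$, Lemma 2 gives privacy and $A(x)^2\asymp\rho x$. Since $\rho\le1/m\le x$, this is the stated order.

If $K^2<m$, Lemma 3(b) gives $\mathbb EZ_{ij}=A_0q^{m-d}k_x(d)$. Thus $A(x)=q^mA_0$, which has the stated order because $\eta=\sqrt\rho/5$.

For privacy, let $P_{\sigma,\alpha}$ be the probability of a fixed report when the extra signs have means $\alpha\in[0,1]^{2m}$, indexed by items. For fixed $\alpha$, stability shows that one move changes $\log P_{\sigma,\alpha}$ by at most $\eta$. Next, $P_{\sigma,\alpha}$ is affine in each $\alpha_k$, and reversing one sign replaces one letter. Hence
$$\Big|\frac{\partial\log P_{\sigma,\alpha}}{\partial\alpha_k}\Big|\le\frac{e^\eta-1}2\le\eta.$$
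One move changes the positions by at most $2m$ in $\ell_1$, and $|q^r-q^{r'}|\le|r-r'|/m$. It therefore changes $\alpha$ by at most 4 in $\ell_1$. The total loss per move is at most $5\eta=\epsilon/K$. ∎

**Proof of Lemma S1.** Fix the report, and let $h(\sigma)$ be its log likelihood. Changing $U_i$ changes $h$ by at most 1, and $f_i$ has mean one. This gives $e^{-1}\le f_i\le e$.

Privacy implies $|h(\sigma)-h(\sigma')|\le\epsilon+(\epsilon/K)d_U(\sigma,\sigma')$. Define
$$g(\sigma)=\min_{\sigma'}\{h(\sigma')+(\epsilon/K)d_U(\sigma,\sigma')\}.$$
Then $0\le h-g\le\epsilon$, and changing one utility changes $g$ by at most $\epsilon/K$. Let $\Psi(s)=\log\mathbb Ee^{s(h-\mathbb Eh)}$ under the prior. Apply the Cauchy–Schwarz inequality, then the bounded differences bound to $g$ and Hoeffding's lemma to $h-g$. This gives
$$\Psi(2)\le m\epsilon^2/K^2+\epsilon^2\le2m\rho.$$

The KL divergence of the posterior from the prior is $\Psi'(1)-\Psi(1)$. It is at most $\Psi(2)$, because $\Psi$ is convex and nonnegative. As the prior is a product, this divergence dominates $\sum_i\mathbb E[f_i\log f_i]$. Finally, $s\log s-s+1\ge(s-1)^2/(2e)$ on $(0,e]$, and $4e<12$. ∎

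**Proof of Lemma S2.** Let $i_1,\dots,i_n$ be an independent uniform ordering of $\mathcal I$. Let $f_i^k$ and $f_{ij}^k$ be the posterior densities of one and two utilities, given $Z$, the utilities outside $\mathcal I$, and $U_{i_1},\dots,U_{i_k}$. Apply Lemma S1 with the conditioned utilities treated as constants. For the unrevealed indices it gives
$$f_i^k\le e,\qquad\sum_i\|f_i^k-1\|_2^2\le12m\rho. \tag{S8}$$

Put $\Phi_k=\mathbb E\|f_{i_n}^k-1\|_2^2$. Then $\Phi_{\lfloor n/2\rfloor}\lesssim\rho$. Given the ordering, $f_{i_n}^k$ is a martingale in $k$. With $i=i_n$ and $j=i_{k+1}$,
$$\Phi_{k+1}-\Phi_k=\mathbb E\iint\frac{\big(f_{ij}^k(s,s')-f_i^k(s)f_j^k(s')\big)^2}{f_j^k(s')}\,ds\,ds'\ge e^{-1}\,\mathbb E\|f_{ij}^k-f_i^k\otimes f_j^k\|_2^2.$$
Hence some $k<\lfloor n/2\rfloor$ has $\mathbb E\|f_{ij}^k-f_i^k\otimes f_j^k\|_2^2\lesssim\rho/m$. Fix this $k$.

Since $T$ has zero marginals and operator norm one,
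$$|\langle T,f_{ij}^k\rangle|\le\|f_i^k-1\|_2\,\|f_j^k-1\|_2+\sqrt{2N}\,\|f_{ij}^k-f_i^k\otimes f_j^k\|_2.$$
Given the revealed indices and values, $(i,j)$ is a uniform pair of unrevealed indices. By (S8), the first term has mean square at most $(12m\rho)^2/\{(n-k)(n-k-1)\}\lesssim\rho^2$. The second has mean square $O(N\rho/m)$. By Jensen's inequality, $\mathbb E\langle T,f_{ij}^k\rangle^2$ dominates the average in the lemma. ∎

**Proof of Lemma S3.** Let $\mathbb P_\xi$ be the law of the seed and all reports. The chain rule gives $D^{-1}\sum_e\mathrm{KL}(\mathbb P_\xi\,\|\,\mathbb P_{\xi^e})\le\sum_lI_l$ for each $\xi$.

In (a), Pinsker's inequality bounds the average total variation distance between neighbors by $1/2$. The average testing error is therefore at least $1/4$.

In (b), suppose that $\mathbb P_\xi(\widehat\xi=\xi)\ge1/2$ for all $\xi$. Data processing gives
$$\mathrm{KL}(\mathbb P_\xi\,\|\,\mathbb P_{\xi^e})\ge\tfrac12\log\frac1{\mathbb P_{\xi^e}(\widehat\xi=\xi)}-\log2.$$
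The probabilities on the right average to at most $1/D$ over $(\xi,e)$. Jensen's inequality gives $\sum_lI_l\ge\frac12\log D-\log2\ge\frac14\log D$, a contradiction. ∎

**Proof of Lemma S4.** Write each $\pi(i)-1$ with $\lceil\log_2m\rceil$ binary digits. Decompose $y(\pi)=\sum_{s\ge0}y^{(s)}$, where $y^{(s)}$ keeps the pairs whose expansions first differ at digit $s+1$. This matrix consists of at most $2^s$ all-one blocks on disjoint rows and columns, each with sides at most $m2^{-s}$. Thus
$$\|y^{(s)}\|_{S_{4/3}}\le m2^{-s/4},\qquad\|y^{(s)}\|_F\le m2^{-s/2}.$$
Hölder's inequality for Schatten norms gives the first claim.

As $\pi$ varies, $y^{(s)}$ takes at most $2^{(s+1)m}$ values. The sub-Gaussian maximal inequality gives
$$\mathbb E\|E\|_R\lesssim\sum_{s\ge0}\sqrt\nu\,m2^{-s/2}\sqrt{(s+1)m}\lesssim m^{3/2}\sqrt\nu.\qquad\blacksquare$$
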